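# Worst-Case Rank Inflation in Orthogonal Tucker Mixed Models Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy and Sarkar (2025) model images by a Tucker decomposition with semi-orthogonal mode matrices and independent random core entries, and let shrinkage choose the ranks. Their consistency theorem takes the ranks as known. We determine how wrong the chosen ranks can be when the data have exact Tucker structure but possibly non-orthogonal modes. We treat the one-group, one-visit model on a fixed grid, with white noise, a fully supported prior, and a growing number of subjects.

If the random effects have rank $r$ in a mode, and every mode is allowed enough columns, the posterior recovers the population mean and retains between $r$ and $r(r+1)/2$ columns in that mode. The quadratic order is attained. For infinitely many $r$, we construct a truth with independent Gaussian core entries for which, at sufficiently high signal-to-noise ratio, the posterior retains exactly $r(r-1)/6$ columns of nearly equal importance. It then places all but a fraction $7/(r-1)$ of the fitted between-subject variance in directions containing only noise. A signal-to-noise ratio polynomial in $r$ suffices for $r^{2-\epsilon}$ columns, and at every fixed ratio some truths have their rank overestimated.

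**Key Words:** Misspecification, Naimark dilation, Posterior consistency, Random effects, Rank selection, Steiner triple systems, Tucker decomposition

## 1 Introduction

A Tucker mixed model describes each subject's image by a small random core tensor and by mode matrices shared across subjects. The numbers of columns in these matrices determine both the cost of the fit and the reported complexity of the variation between subjects.

**Motivation.** Roy and Sarkar (2025) require orthogonal columns, which lets them update core entries in parallel. Their Lemma 1 shows, by a QR factorization, that any Tucker decomposition can be orthogonalized without changing its ranks. They appeal to this lemma when they select ranks by shrinking columns. Their Theorem 1 proves consistency for the mean when the ranks are known and the model is correct.

However, QR factorization mixes the core entries, while the model requires those entries to be independent. A population with independent core entries and oblique modes therefore need not belong to the model, although each of its signal images can be represented with the original ranks. We ask what the posterior does with such a population when the ranks are unknown.

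**Existing Results.** A covariance with a tensor-product eigenbasis is called weakly separable, and Lynch and Chen (2018) give a test for this property. Under misspecification, posteriors concentrate on Kullback–Leibler (KL) projections (Berk, 1966). The number of factors can be learned consistently in correctly specified sparse factor models (Ohn and Kim, 2022), whereas the number of components of a misspecified finite mixture diverges (Cai et al., 2021). We know of no earlier bounds on the ranks of KL projections onto orthogonal Tucker mixed models.

The closest mathematical precedent is in quantum measurement. Holevo (1973) showed that an overcomplete measurement can extract more information than any orthonormal basis. Davies (1978) bounded the number of outcomes needed, and Sasaki et al. (1999, Lemma 5) give the real bound $r(r+1)/2$. Our upper bound adapts their extreme-point argument. The lower bounds need different constructions, since our criterion, unlike mutual information, strictly penalizes splitting a vector into parallel copies.

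**Our Approach.** For a family of test populations, we reduce the KL projection to factoring a Gram matrix as $G=X^{\rm T}X$ while minimizing $\sum\log(1+tX_{jh}^2)$. Each nonzero row of $X$ is a retained column of the fitted mode matrix. For large $t$, the criterion counts the nonzero entries of $X$, whatever the number of rows. We construct matrices $G$ whose sparsest factors have quadratically many rows.

Kumar and Volk (2021) study lower bounds on the sparsity of such factors. Drton et al. (2023) compute dimensions of sparse factor models with a given zero pattern. Here all zero patterns and all numbers of rows compete.

**Key Contributions.** All results concern the setting of Assumptions 1 below, and the lower bounds require that enough columns be allowed.

(a) Consistency for the mean survives oblique modes, dependent or non-Gaussian cores, and over-specified ranks. The retained rank is at most $r(r+1)/2$.

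(b) At sufficiently high signal-to-noise ratio, the retained rank can equal $r(r-1)/6$. The bound in (a) is thus asymptotically sharp within a factor of three. Quadratic inflation can also occur in all three modes at once.

(c) A polynomial signal-to-noise ratio can give nearly quadratic inflation, and overestimation can occur at every signal-to-noise ratio.

**Outline of the Paper.** Section 2 gives notation and Section 3 the model. Section 4 contains the upper bound and Section 5 the lower bounds. Section 6 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Tensor and Frame Basics

We identify $d_1\times\dots\times d_p$ tensors with vectors in $\mathbb R^D=\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_p}$. Suppose a centered random tensor $Z$ has covariance $T$, and let $Z_{(s)}$ be its mode-$s$ unfolding. The *mode-$s$ marginal* of $T$ is the $d_s\times d_s$ matrix $T_s=\mathbb E Z_{(s)}Z_{(s)}^{\rm T}$. It depends linearly on $T$ and has the same trace. We write $\|X\|_0$ for the number of nonzero entries of $X$, and $[k]=\{1,\dots,k\}$.

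An $r\times K$ matrix $B$ is a *Parseval frame* if $BB^{\rm T}=I_r$. We use two standard facts, the first of which is Naimark's dilation theorem.

**Lemma 1.** *Let $r\le K\le d$, and let $V\in\mathbb R^{d\times r}$ have orthonormal columns.*

*(i) Every $r\times K$ Parseval frame equals $V^{\rm T}U$ for some $U\in\mathbb R^{d\times K}$ with orthonormal columns.*

*(ii) Every $r\times K$ matrix of operator norm at most one is a convex combination of Parseval frames.*

## 3 The Orthogonal Tucker Mixed Model

**Working Model.** For one group observed at baseline, the model of Roy and Sarkar (2025) is the case $p=3$ of

$$
Y^{(i)}=\sum_z\eta^{(i)}_zu_z+\epsilon^{(i)},\qquad \eta_z^{(i)}\overset{\rm ind}{\sim}{\rm Normal}(c_z,\lambda_z),\qquad \epsilon^{(i)}\overset{\rm iid}{\sim}{\rm Normal}(0,\sigma^2I_D).\tag{1}
$$

Here $z\in[K_1]\times\dots\times[K_p]$ and $u_z=u^{(1)}_{z_1}\otimes\dots\otimes u^{(p)}_{z_p}$. The mode matrix $U_s=[u^{(s)}_1,\dots,u^{(s)}_{K_s}]$ has orthogonal columns. We absorb their lengths into $c_z$ and $\lambda_z$ and take them to be orthonormal. Marginally, $Y^{(i)}\sim{\rm Normal}(\mu,\Sigma)$, where

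$$
\mu=\sum_zc_zu_z,\qquad \Sigma=T+\sigma^2I_D,\qquad T=\sum_z\lambda_zu_zu_z^{\rm T}.
$$

Let $\mathcal M$ be the set of these pairs $(\mu,\Sigma)$, with $\lambda_z\ge0$ and $\sigma^2>0$.

**Retained Ranks.** The $K_s$ are truncation levels, and shrinkage is meant to remove unneeded columns. Define the *variance of column $j$* in mode $s$, and the *retained rank* at threshold $\delta>0$, by

$$
v_{s,j}=\sum_{z:\,z_s=j}\lambda_z,\qquad \widehat r_s(\delta)=\#\{j:v_{s,j}>\delta\}.
$$

When $\prod_sK_s<D$, the parameter $\sigma^2$ is the smallest eigenvalue of $\Sigma$. The positive $v_{s,j}$ are the positive eigenvalues of $T_s$. The ordered column variances are therefore continuous functions of $\Sigma$. They do not depend on how a prior divides scale between columns and core.

## 4 Large-sample Properties

**Assumptions 1.**

1. (Tucker Truth) The data $Y^{(i)}=\alpha^{(i)}+\epsilon^{(i)}$, $i=1,\dots,N$, are iid, with $\epsilon^{(i)}\sim{\rm Normal}(0,I_D)$ independent of $\alpha^{(i)}$. The signal $\alpha^{(i)}$ lies in $W_1\otimes\dots\otimes W_p$, where $\dim W_s=r_s$. It has mean $\mu_0$ and finite covariance $S$, and each marginal $S_s$ has rank $r_s$.
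2. (Truncation) The dimensions are fixed, $r_s\le K_s\le d_s$, and $K=\prod_sK_s<D$.
3. (Prior Support) The prior is fixed and gives positive mass to every nonempty relatively open subset of $\mathcal M$.

The unit noise variance is a normalization, and $\sigma^2$ remains unknown in (1). The third condition holds for the sequentially constrained Gaussian prior of Roy and Sarkar with nonsingular kernels, together with their priors on the remaining parameters. The proofs need mass only near one KL projection. By Lemma 1, they therefore also cover columns restricted to a basis expansion whose span contains $W_s$ and has dimension at least $K_s$.

We say that an event holds *asymptotically* if its posterior probability tends to one almost surely as $N\to\infty$. Let $\Sigma_0=I_D+S$ and

$$
\ell(\mu,\Sigma)=\log\det\Sigma+{\rm tr}\big[\Sigma^{-1}\{\Sigma_0+(\mu-\mu_0)(\mu-\mu_0)^{\rm T}\}\big].
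$$

The minimizers of $\ell$ on $\mathcal M$ are the *KL projections*. The next lemma is a version of Berk's theorem.

**Lemma 2.** *Under Assumptions 1, the KL projections form a nonempty compact set, and $(\mu,\Sigma)$ lies asymptotically in every open set containing it.*

Call $U=(U_1,\dots,U_p)$ *covering* if the column space of each $U_s$ contains $W_s$.

**Lemma 3.** *Under Assumptions 1, any parameter value giving a KL projection has $\mu=\mu_0$, $\sigma^2=1$ and $\lambda_z=u_z^{\rm T}Su_z$. Its mode matrices are covering, and among covering matrices they minimize*

$$
J(U)=\sum_z\log(1+u_z^{\rm T}Su_z).
$$

**Theorem 1.** *Under Assumptions 1, for every $\epsilon>0$ and every sufficiently small $\delta>0$, asymptotically*

$$
\|\mu-\mu_0\|_2+|\sigma^2-1|<\epsilon\qquad\text{and}\qquad r_s\le\widehat r_s(\delta)\le\frac{r_s(r_s+1)}2\quad\text{for all }s.
$$

The upper bound does not depend on the truncation levels or on the size of the grid.

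## 5 Lower Bounds on the Retained Ranks

Let $p=3$. Given a positive definite $r\times r$ matrix $G$ and $t>0$, consider the signal

$$
\alpha^{(i)}=\sum_{h=1}^r\xi_h^{(i)}\,a_h\otimes f_h\otimes g_h.\tag{2}
$$

The $\xi_h^{(i)}$ are independent Gaussians with variance $t$ and arbitrary means depending on $h$. The families $(f_h)$ and $(g_h)$ are orthonormal, and $A=[a_1,\dots,a_r]$ satisfies $A^{\rm T}A=G$.

This truth satisfies the first of Assumptions 1 with ranks $(r,r,r)$. It meets every requirement of (1) except orthogonality in the first mode. We call $t$ the signal-to-noise ratio.

**Lemma 4.** *Under (2) and Assumptions 1, at every KL projection the matrix $X=U_1^{\rm T}A$ minimizes*

$$
J_t(X)=\sum_{j,h}\log(1+tX_{jh}^2)\quad\text{over}\quad\{X\in\mathbb R^{K_1\times r}:X^{\rm T}X=G\},
$$

*and $v_{1,j}=t\sum_hX_{jh}^2$.*

### 5.1 Quadratic Inflation

A *Steiner triple system* on $[r]$ is a family of three-element sets in which each pair of points occurs exactly once. One exists whenever $r\equiv1,3\pmod6$ (Kirkman, 1847), and it has $k=r(r-1)/6$ triples.

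For such an $r\ge9$, let $C$ be a $k\times r$ matrix whose row supports are the triples. Choose its $3k$ nonzero entries in $(0.99,1.01)$ and algebraically independent over $\mathbb Q$, as almost every choice is. We call $G=C^{\rm T}C$ a *Steiner Gram matrix*.

**Lemma 5.** *A Steiner Gram matrix $G$ is positive definite. If a real matrix $X$, with any number of rows, satisfies $X^{\rm T}X=G$ and $\|X\|_0\le3k$, then $X=C$ up to row order, row signs and zero rows.*

**Theorem 2.** *Let $r\ge9$ with $r\equiv1,3\pmod6$, and let $G$ be a Steiner Gram matrix. Suppose that (2) and Assumptions 1 hold with $K_1\ge r(r-1)/6$. For all sufficiently large $t$ and every $\delta\in(0,t)$, the following hold asymptotically.*

*(i) The retained rank is $\widehat r_1(\delta)=r(r-1)/6$, and every retained first-mode column has variance between $2.9t$ and $3.1t$.*

*(ii) If $P$ is the orthogonal projection onto $W_1$, then ${\rm tr}(PT_1)/{\rm tr}(T_1)<7/(r-1)$.*

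By (i), the fitted column variances show no appreciable drop at the true rank. For (ii), take $W_1$ to be spanned by $r$ coordinate vectors, so that all voxels outside $r$ slices are pure noise. With $r=25$, the posterior retains 100 columns and assigns over 70% of the between-subject variance to those voxels.

**Remark 1.** The cosine between any two columns of $A$ is below $2.1/(r-1)$. Since only $G$ matters, the mode vectors may also be chosen in any prescribed $r$-dimensional spaces of smooth functions.

The example is stable. Fix $t$ and the $W_s$. The covering matrices form a compact set and $J$ is jointly continuous in $(U,S)$, so minimizers for a nearby covariance are close to minimizers for $S$. Part (ii) and the lower bound in (i) thus hold on a neighborhood of $S$. This neighborhood includes truths with all $r^3$ core variances positive.

**Theorem 3.** *Let $r=2n+1$, where $n\ge9$ and $n\equiv1,3\pmod6$, and let $k=(r-1)(r-3)/24$. Suppose that the last two of Assumptions 1 hold with all $K_s\ge k+n+1$. There is a truth with independent Gaussian core entries and ranks $(r,r,r)$ for which, asymptotically, $\widehat r_s(1)\ge k$ for $s=1,2,3$.*

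A true core array of size $r^3$ can therefore be replaced by one whose size is of order $r^6$. By Theorem 1, this is the largest possible order.

### 5.2 Smaller Signal-to-Noise Ratios

The proofs of Theorems 2 and 3 give no explicit bound on the signal strength. The next two results control it.

**Theorem 4.** *Fix $\kappa>4$ and $1<\beta<2-4/\kappa$. For all sufficiently large $r$, there is a positive definite $G$ with ${\rm tr}\,G\le r^2$ and the following property. If (2) and Assumptions 1 hold with $t\ge r^\kappa$ and $K_1\ge r^2/6$, then asymptotically $\widehat r_1(1)>r^\beta$.*

The ratio $t$ aggregates signal over the whole image. Take $t=r^\kappa$ on a cube of side $\lceil r^{(\kappa+2)/3}\rceil$. The average signal variance per voxel, $t\,{\rm tr}(G)/D$, is then at most the noise variance.

**Theorem 5.** *Let $G=I_r+\mathbf 1\mathbf 1^{\rm T}$. For every $t>0$ there is an $r_0(t)$ with the following property. If $r\ge r_0(t)$, and (2) and Assumptions 1 hold with $K_1\ge r+1$, then asymptotically $\widehat r_1(\delta)\ge r+1$ for every sufficiently small $\delta>0$.*

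This Gram matrix arises when each mode vector occupies one private region and one region shared by all, with equal energy in the two.

## 6 Discussion

**Summary.** In the setting of Assumptions 1, consistency for the mean extends to unknown ranks and to all core distributions allowed there. Consistency for the ranks fails, and the worst case is of quadratic order. The fitted map of between-subject variability can be almost entirely misplaced while the mean is recovered.

The cause is the combination of orthogonal modes with independent core entries. If the core is given an unrestricted covariance and the prior has full support, then $(\mu_0,\Sigma_0)$ lies in the model. The proof of Lemma 2 then gives $T_s\to S_s$, and the ranks are recovered.

**Scope and Extensions.** Our examples lie outside the hypotheses of Theorem 1 of Roy and Sarkar (2025) and do not contradict it. They concern the posterior, and we make no claim about a particular MCMC run or about their data analysis. Our upper bound is proved only for the baseline model on a fixed grid. We do not know the sharp constant between $1/6$ and $1/2$, or the largest inflation possible at a bounded signal-to-noise ratio.

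# Supplementary Materials

## S.1 Proofs for Sections 2 and 4

### S.1.1 Proof of Lemma 1

For (i), append rows $B'$ to $B$ to form an orthogonal $K\times K$ matrix. Choose $V'$ with $K-r$ orthonormal columns orthogonal to those of $V$, and set $U=VB+V'B'$.

For (ii), the vector of singular values lies in $[-1,1]^r$ and is therefore a convex combination of sign vectors. Substituting a sign vector into the singular value decomposition gives a Parseval frame. ∎

### S.1.2 Proof of Lemma 2

The function $\ell$ has compact sublevel sets among pairs with $\Sigma$ positive definite. The set $\mathcal M$ is closed in that space, because along a convergent sequence all parameters are bounded and $\sigma^2=\lambda_{\min}(\Sigma)$ has a positive limit. Hence the minimum $\ell^*$ is attained on a compact set. Outside any open set $O$ containing the minimizers, $\ell\ge\ell^*+3\gamma$ for some $\gamma>0$.

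Write $\ell=\log\det\Sigma+Q$. Up to a constant, the log likelihood is $-N\ell_N/2$, where

$$
\ell_N=\log\det\Sigma+Q_N,\qquad Q_N=N^{-1}\sum_i(Y^{(i)}-\mu)^{\rm T}\Sigma^{-1}(Y^{(i)}-\mu).
$$

The empirical second-moment matrix of $(Y^{(i)},1)$ converges almost surely to a positive definite limit. Thus $|Q_N-Q|\le\epsilon_NQ$ for all $(\mu,\Sigma)$, with $\epsilon_N\to0$. Also, $\log\det\Sigma+Q/2\ge-c_0$ for a constant $c_0$. It follows that $|\ell_N-\ell|\le2\epsilon_N(\ell+c_0)$.

Eventually, then, $\ell_N\ge\ell^*+2\gamma$ outside $O$, while $\ell_N\le\ell^*+\gamma$ on $\{\ell<\ell^*+\gamma/2\}$. The latter set has some prior mass $\pi_0>0$. The posterior probability of $O^c$ is at most $e^{-N\gamma/2}/\pi_0$. ∎

### S.1.3 Proof of Lemma 3

Let $V_s$ be an orthonormal basis matrix for $W_s$, and put $B_s=V_s^{\rm T}U_s$. Each $B_s$ has operator norm at most one, and $U$ is covering exactly when every $B_s$ is Parseval.

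Put $q_z=u_z^{\rm T}Su_z$ and $m_z=u_z^{\rm T}\mu_0$. Both depend on $U$ only through the $B_s$. Moreover, $q_z$ and $m_z^2$ are convex quadratic functions of each $B_s$ separately.

The unique optimal core means are $c_z=m_z$. With these values,

$$
\ell=\sum_z\Big\{\log(\sigma^2+\lambda_z)+\frac{1+q_z}{\sigma^2+\lambda_z}\Big\}+(D-K)\Big(\log\sigma^2+\frac1{\sigma^2}\Big)+\frac R{\sigma^2},\tag{S.1}
$$

where $R={\rm tr}\,S+\|\mu_0\|_2^2-\sum_z(q_z+m_z^2)$. For covering $U$, we have $R=0$.

*The noise variance.* Take a minimizer. The total coefficients of $q_z$ and $m_z^2$ in (S.1) are nonpositive, so (S.1) is concave in each $B_s$. By Lemma 1, we can replace the $B_s$ one at a time by Parseval frames without increasing $\ell$ or changing $\sigma^2$.

Once $R=0$, expression (S.1) is uniquely minimized at $\sigma^2=1$ and $\lambda_z=q_z$, since $K<D$. The original minimizer therefore has $\sigma^2=1$. Optimizing its own variances gives $\lambda_z=q_z$, and hence

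$$
\ell=D+J(U)+R=\text{constant}-F,\qquad F=\sum_z\{\phi(q_z)+m_z^2\},
$$

where $\phi(x)=x-\log(1+x)$.

*The covering property.* On $[0,\infty)$, the function $\phi$ is convex and strictly increasing. So $F$ is convex in each $B_s$. Fix $s$, and replace the other modes by Parseval frames while keeping $F$ maximal.

Let $b_j$ be the columns of $B_s$, and write $z=(j,z')$, with $z'$ indexing the other modes. There are positive semidefinite matrices $H_{z'}$ such that

$$
q_{(j,z')}=b_j^{\rm T}H_{z'}b_j,\qquad \sum_{z'}H_{z'}=V_s^{\rm T}S_sV_s\succ0.\tag{S.2}
$$

Along any nonconstant line segment in $B_s$, some $q_z$ is strictly convex by (S.2). Thus $F$ is strictly convex in $B_s$. If $B_s$ were not Parseval, Lemma 1 would give a feasible replacement with larger $F$. So the original $B_s$ is Parseval.

This holds for each $s$, so $U$ is covering and $\mu=\mu_0$. Finally, every covering $U$ attains the value $\ell=D+J(U)$, which proves the last assertion. ∎

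### S.1.4 Proof of Theorem 1

At a KL projection, (S.2) gives $v_{s,j}=b_j^{\rm T}V_s^{\rm T}S_sV_sb_j$. This is positive exactly when $b_j\ne0$. Since $B_s$ is Parseval, at least $r_s$ of the $b_j$ are nonzero.

Suppose more than $r_s(r_s+1)/2$ are nonzero. Then these columns satisfy a nontrivial relation $\sum_j\gamma_jb_jb_j^{\rm T}=0$. Set $\gamma_j=0$ for the other columns. For small $|x|$, the vectors $(1+x\gamma_j)^{1/2}b_j$ form a Parseval frame, which is feasible by Lemma 1. Its criterion is $\sum_z\log\{1+(1+x\gamma_{z_s})q_z\}$. The second derivative at $x=0$ is

$$
-\sum_z\gamma_{z_s}^2q_z^2/(1+q_z)^2<0,
$$

contradicting minimality.

Every KL projection thus has between $r_s$ and $r_s(r_s+1)/2$ positive column variances. By compactness, the $r_s$th largest is bounded away from zero over all projections. Lemma 2 and continuity of the ordered variances complete the proof. ∎

## S.2 Proofs for Section 5

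### S.2.1 Proof of Lemma 4

For covering $U$, we have $X^{\rm T}X=G$. Conversely, every solution $X$ arises from a covering $U_1$: apply Lemma 1 with $V=AG^{-1/2}$ and $B=G^{-1/2}X^{\rm T}$.

For fixed $j$, the numbers $q_{(j,z_2,z_3)}$ are the diagonal entries of

$$
\Gamma_j=t\sum_hX_{jh}^2(f_h\otimes g_h)(f_h\otimes g_h)^{\rm T}
$$

in an orthonormal basis of a space containing its range. Their sum is $t\sum_hX_{jh}^2$. By Hadamard's inequality,

$$
\sum_{z_2,z_3}\log(1+q_{(j,z_2,z_3)})\ge\log\det(I+\Gamma_j)=\sum_h\log(1+tX_{jh}^2).
$$

Equality holds for all $j$ when the columns of $U_2$ and $U_3$ include the $f_h$ and the $g_h$, respectively. Now apply Lemma 3. ∎

### S.2.2 Proof of Lemma 5

The determinant of $G$ is an integer polynomial in the nonzero entries of $C$. When they all equal one, $G=\frac{r-3}2I+\mathbf 1\mathbf 1^{\rm T}$. So the polynomial is nonzero, and algebraic independence gives $G\succ0$.

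In this proof, $a,b,c,e$ denote points of $[r]$. For a triple $\tau=\{a,b,c\}$, the classical three-indicator formula of factor analysis (Anderson and Rubin, 1956) reads $C_{\tau a}^2=G_{ab}G_{ac}/G_{bc}$. Hence the field generated by the entries of $G$ has transcendence degree $3k$ over $\mathbb Q$. It is contained in the field generated by the entries of $X$. Therefore $X$ has exactly $3k$ nonzero entries, and they are algebraically independent.

Let $x_a$ be column $a$ of $X$, with support $R_a$. Summing the three-indicator formula over the triples through $a$ gives

$$
\|x_a\|_2^2=\sum_{\tau=\{a,b,c\}}\frac{\langle x_a,x_b\rangle\langle x_a,x_c\rangle}{\langle x_b,x_c\rangle}.\tag{S.3}
$$

By algebraic independence, (S.3) is an identity of rational functions in the nonzero entries of $X$. We now treat those entries as indeterminates.

The triples through $a$ partition the other points into pairs. The variables of $x_b$ and $x_c$ therefore occur in just one term of (S.3), so that term cannot depend on them. Thus

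$$
\langle x_a,x_b\rangle\langle x_a,x_c\rangle=\psi_\tau(x_a)\langle x_b,x_c\rangle
$$

for a nonzero rational function $\psi_\tau$. Comparing monomials in $x_b$ and $x_c$ yields

$$
(R_a\cap R_b)\times(R_a\cap R_c)=\{(j,j):j\in R_b\cap R_c\}\ne\emptyset.
$$

All three intersections must be the same singleton $\{j(\tau)\}$, and $\psi_\tau=X_{j(\tau),a}^2$. Identity (S.3) now says that $\tau\mapsto j(\tau)$ is a bijection from the triples through $a$ onto $R_a$.

Suppose row $j(\tau)$ has a nonzero entry at some $e\notin\tau$. Choose $a\in\tau$, and let $\tau'$ be the triple containing $a$ and $e$. Then $j(\tau')=j(\tau)$, contradicting injectivity. So the nonzero rows of $X$ have exactly the triples as their supports, each once. The equations $X_{j(\tau),a}X_{j(\tau),b}=G_{ab}$ for distinct $a,b\in\tau$ determine each row up to sign. ∎

### S.2.3 Proof of Theorem 2

Take any sequence $t\to\infty$ and minimizers $X_t$ of $J_t$. The feasible set is compact, so we may pass to a subsequence with $X_t\to X$. Since $C$ padded with zero rows is feasible,

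$$
\|X\|_0\log t-O(1)\le J_t(X_t)\le J_t(C)=3k\log t+O(1).
$$

By Lemma 5, after reordering rows and changing signs, $X$ consists of $C$ followed by zero rows.

Let $C_t$ be the first $k$ rows of $X_t$ and $E_t$ the remaining rows. Put $e_t=\|E_t\|_F^2$. We show that eventually $e_t=0$. The entries in the support of $C$ contribute $J_t(C)+o(1)$ to $J_t(X_t)$, and $E_t$ contributes at least $\log(1+te_t)$. Hence $te_t\to0$.

Replace $E_t$ by zero and $C_t$ by $C_t(G-E_t^{\rm T}E_t)^{-1/2}G^{1/2}$. The result is feasible, and the entries of $C_t$ change by $O(e_t)$. The function $x\mapsto\log(1+tx^2)$ is $\sqrt t$-Lipschitz. So for large $t$ the change in the criterion is at most

$$
O(\sqrt t\,e_t)-te_t/2,
$$

which is negative unless $e_t=0$.

The sequence was arbitrary. Thus, for all large $t$, every minimizer has exactly $k$ nonzero rows, each with squared length in $(2.9,3.1)$. By Lemma 4, every KL projection satisfies (i). It also satisfies

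$$
\frac{{\rm tr}(PT_1)}{{\rm tr}(T_1)}=\frac{\sum_jv_{1,j}\|Pu_j^{(1)}\|_2^2}{\sum_jv_{1,j}}<\frac{3.1\,r}{2.9\,k}<\frac7{r-1}.
$$

Lemma 2 transfers both statements to the posterior. ∎

### S.2.4 Proof of Theorem 3

Let $G=C^{\rm T}C$ be a Steiner Gram matrix on $n$ points, so that $C$ has $k=n(n-1)/6$ rows. In each mode $s$, choose three mutually orthogonal groups of vectors:

- the columns $a_h^{(s)}$ of a matrix $A^{(s)}$ with Gram matrix $G$;
- orthonormal vectors $f_1^{(s)},\dots,f_n^{(s)}$;
- a unit vector $g^{(s)}$.

Read mode indices modulo three. Block $s$ consists of the $n$ rank-one tensors having $a_h^{(s)}$ in mode $s$, $f_h^{(s+1)}$ in mode $s+1$, and $g^{(s+2)}$ in mode $s+2$. Put $M=3k+1$. Give the tensors in blocks 1, 2 and 3 independent Gaussian coefficients with variances $t^{M^2}$, $t^M$ and $t$, respectively. Their sum has ranks $(r,r,r)$.

By Lemma 1, we can choose covering $U_s$ whose columns include the $f_h^{(s)}$ and $g^{(s)}$, and for which $U_s^{\rm T}A^{(s)}$ is $C$ padded with zeros. Each block then occupies $3k$ core cells, so $J=(M^3-1)\log t+O(1)$.

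Let $U$ be any limit of minimizers of $J$ as $t\to\infty$. Let $\mathcal C_s$ be the set of $z$ for which $u_z$ has nonzero inner product with some tensor in block $s$. Comparing coefficients of $\log t$ gives

$$
M^2|\mathcal C_1|+M|\mathcal C_2\setminus\mathcal C_1|+|\mathcal C_3\setminus(\mathcal C_1\cup\mathcal C_2)|\le M^3-1.\tag{S.4}
$$

Put $X_s=U_s^{\rm T}A^{(s)}$. Expanding any $m$ of the vectors $f_h^{(s+1)}$ requires at least $m$ columns of $U_{s+1}$. Applying this to each row support of $X_s$, and using Lemma 5, we get

$$
|\mathcal C_s|\ge\|X_s\|_0\,\|U_{s+2}^{\rm T}g^{(s+2)}\|_0\ge3k.
$$

If $|\mathcal C_s|=3k$, then $X_s$ equals $C$ in the sense of Lemma 5. In addition, all cells of $\mathcal C_s$ use a single column $\pm g^{(s+2)}$ in mode $s+2$. That vector is orthogonal to the mode-$(s+2)$ factors of the other blocks, so $\mathcal C_s$ is disjoint from the other two sets.

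Inequality (S.4) now forces, in turn, $|\mathcal C_1|=3k$, $|\mathcal C_2|=3k$ and $|\mathcal C_3|=3k$. Hence, for all large $t$, each minimizer has at least $k$ rows of squared length above two in every $X_s$. The corresponding column variances exceed $2t$. Fix such a $t\ge1$ and apply Lemma 2. ∎

### S.2.5 Proof of Theorem 4

We construct more Gram matrices than sparse factors with few rows can produce. We use the theorem of Warren (1968): if $u\ge w$, then $u$ real polynomials of degree at most two in $w$ variables realize at most $(8eu/w)^w$ sign patterns in $\{-1,1\}^u$. All limits below are as $r\to\infty$.

*A large family.* Set

$$
L=\lceil\log_2(2r^2)\rceil,\qquad m=\lfloor r/(4L)\rfloor,\qquad k=\lfloor r^2/L^3\rfloor,\qquad n=r-2mL\ge r/2.
$$

We build a $k\times r$ zero-one matrix with $n$ *data columns* and $L$ groups of $2m$ *address columns*. Each row has a single one in each group, and these $L$ positions are its addresses. The device is a superimposed code in the sense of Kautz and Singleton (1964).

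Call an $m$-set $R\subset[k]$ *decodable* if every row outside $R$ has an address unused by the rows in $R$. With independent uniform addresses, a given set fails with probability at most $k2^{-L}\le1/2$. We may therefore fix addresses for which at least $\frac12\binom km\ge\{k/(2m)\}^m$ sets are decodable.

Let each data column be the indicator of any decodable set, and append the rows of $I_r$. Each resulting matrix $C$ has rank $r$ and has $k+r\le r^2/6$ rows. Its number of nonzero entries is

$$
M=nm+kL+r=(1+o(1))nm,
$$

so $M=r^{2-o(1)}$ and $M=o(r^2)$. The matrix $G=C^{\rm T}C$ has nonnegative integer entries and trace $M$.

The off-diagonal zero pattern of $G$ shows which addresses each data column uses. By decodability, it determines that column. The family therefore has at least

$$
\{k/(2m)\}^{nm}=r^{(1-o(1))M}\tag{S.5}
$$

distinct zero patterns.

*Truncating a factor.* Call $G$ *exceptional* if, for some $t\ge r^\kappa$ and some admissible dimensions, some KL projection has at most $r^\beta$ first-mode column variances above one. Let $X$ be the factor of that projection. By the proof of Theorem 1, it has at most $r^2$ nonzero rows.

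Put $\varepsilon=1/(5r^2)$, and obtain $\widetilde X$ by setting to zero all entries of magnitude at most $\varepsilon$. Since $t\varepsilon^2>1$ for large $r$, Lemma 4 shows that $\widetilde X$ has at most $r^\beta$ nonzero rows. Also,

$$
\|\widetilde X\|_0\log(t\varepsilon^2)\le J_t(X)\le J_t(C)\le M\log(2t).
$$

The ratio $\log(2t)/\log(t\varepsilon^2)$ decreases in $t$. Hence

$$
\|\widetilde X\|_0\le M':=\Big\lceil\frac{M\log(2r^\kappa)}{\log(r^{\kappa-4}/25)}\Big\rceil=\Big(\frac\kappa{\kappa-4}+o(1)\Big)M.
$$

Columns of $X$ have length at most $\sqrt{k+1}\le r$, and columns of $X-\widetilde X$ have length at most $\varepsilon r$. Each entry of $\widetilde X^{\rm T}\widetilde X-G$ is thus at most $2\varepsilon r^2=2/5$ in magnitude. The signs of $(\widetilde X^{\rm T}\widetilde X)_{hh'}-1/2$, for $h<h'$, are therefore nonzero and determine the zero pattern of $G$.

*Counting.* Regard $\widetilde X$ as a $\lfloor r^\beta\rfloor\times r$ matrix. Its support lies in one of at most $(er^{1+\beta}/M')^{M'}$ sets of size $M'$. Since $M'\le\binom r2$ for large $r$, Warren's theorem allows at most $(4er^2/M')^{M'}$ sign patterns for each set. The exceptional matrices therefore have at most

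$$
\{4e^2r^{3+\beta}/(M')^2\}^{M'}=r^{(\beta-1+o(1))M'}
$$

zero patterns. As $(\beta-1)\kappa/(\kappa-4)<1$, this is less than (S.5) for large $r$. Choose a non-exceptional $G$ and apply Lemma 2. ∎

### S.2.6 Proof of Theorem 5

Appending a row of ones to $I_r$ gives a factor of $G$ with criterion $2r\log(1+t)$. By Lemmas 2 and 4, it suffices to show that every $r\times r$ factor has a larger criterion when $r$ is large. Suppose instead that square factors $X$ satisfy $J_t(X)\le2r\log(1+t)$ along a sequence $r\to\infty$, with $t$ fixed.

Let $x_h$ be the columns of $X$, so $\|x_h\|_2^2=2$. Put $\Delta_h=1-\|x_h\|_4^4/2\in[-1,1]$ and $\theta=t^2/(1+t)^2$. Keeping terms of degree at most two in $t$ gives

$$
\prod_j(1+tX_{jh}^2)\ge(1+t)^2(1+\theta\Delta_h).
$$

Write $\Delta^+$ and $\Delta^-$ for positive and negative parts. On $[-1,1]$, we have $\log(1+\theta\Delta)\ge\theta\Delta^+/2-\theta\Delta^-/(1-\theta)$. Consequently,

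$$
\sum_h\Delta_h^+\le\frac2{1-\theta}\sum_h\Delta_h^-.\tag{S.6}
$$

*The shared direction approaches an axis.* Put $m=r^{-1}\sum_hx_h$ and $\zeta_h=x_h-m$. Then $\|m\|_2^2=1+1/r$. The $\zeta_h$ are orthogonal to $m$ and have Gram matrix $I-\mathbf 1\mathbf 1^{\rm T}/r$. So $\sum_h\zeta_h\zeta_h^{\rm T}$ is the projection onto $m^\perp$.

Let $\omega_h=\max_j|m_j\zeta_{hj}|$. Then $\sum_h\omega_h^2\le\|m\|_2^2\le2$, so $\sum_h\omega_h\le\sqrt{2r}$. Expanding fourth powers gives $\|x_h\|_4^4\le\|m\|_4^4+1+14\omega_h$, that is,

$$
\Delta_h\ge(1-\|m\|_4^4)/2-7\omega_h.
$$

Since $\|m\|_4^4\le1+3/r$, we get $\sum_h\Delta_h^-=O(\sqrt r)$. Summing the last display and using (S.6) then gives $\|m\|_4^4\to1$. As $\|m\|_2\to1$, we may reorder rows and change signs so that $m_1\to1$. It follows that

$$
\sum_h(X_{1h}-m_1)^2=1-m_1^2/\|m\|_2^2\to0.\tag{S.7}
$$

*The remaining rows are too few.* Let $w_h\in\mathbb R^{r-1}$ be $x_h$ without its first entry. By (S.7), $\langle w_h,w_{h'}\rangle=1\{h=h'\}+o(1)$ uniformly in $h,h'$. Define

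$$
y_h=\|w_h\|_2^2,\qquad \epsilon_h=y_h-\|w_h\|_\infty^2,\qquad E=\sum_h\epsilon_h.
$$

From $\|x_h\|_4^4\le(2-y_h)^2+y_h(y_h-\epsilon_h)$, we obtain

$$
\Delta_h\ge y_h\epsilon_h/2-(y_h-1)^2.\tag{S.8}
$$

Two vectors with $\epsilon_h<1/4$ cannot have their largest entries in the same row, since their inner product would then have magnitude at least $1/2-o(1)$. There are $r$ vectors and only $r-1$ rows. Hence $E\ge1/4$.

Write $w_h=w_h'+w_h''$, where $w_h'$ keeps the largest entry if $\epsilon_h<1/4$ and is zero otherwise. The $w_h'$ are orthogonal, $\|w_h'\|_2^2\le2$, and $\|w_h''\|_2^2\le8\epsilon_h$. The average $\bar w$ of the $w_h$ therefore satisfies

$$
r\|\bar w\|_2^2\le4+16E\le32E.
$$

Moreover, $m_1^2-1=1/r-\|\bar w\|_2^2$, so $\|\bar w\|_2\to0$. Since $y_h-1=1-X_{1h}^2$, relation (S.7) gives

$$
\sum_h(y_h-1)^2\le2r(m_1^2-1)^2+o(1)\le2r\|\bar w\|_2^4+o(1)=o(E).
$$

By (S.8), $\sum_h\Delta_h^-=o(E)$ while $\sum_h\Delta_h^+\ge(1/2-o(1))E$. This contradicts (S.6). ∎
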